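# Convergence Rate and a Sharp Step-Length Threshold for the Modified Spectral FR Method Without Line Search on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** For the modified spectral FR conjugate gradient method without line search, Du and Chen proved that $\liminf\|g_k\|=0$ if the level set is bounded, the gradient is Lipschitz and the normalized step parameter $\rho$ is less than 1. We give dimension-free rates for the same algorithm, without restarts, when the objective is also convex. The error in the function value is $O(1/k)$ for $\rho<1/2$, is $O(\log k/k)$ for $\rho=1/2$, and decays at least like an explicit power of $k$ for $1/2<\rho<2$. The threshold $1/2$ is sharp: for every $\rho>1/2$, no dimension-free $O(1/k)$ bound exists.

**Key words:** Unconstrained optimization; conjugate gradient method; fixed step length; convex function; convergence rate

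## 1 Introduction

Nonlinear conjugate gradient methods store only a few vectors, which makes them a common choice for large instances of the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is continuously differentiable. Write $g=\nabla f$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. The iterates are

$$x_{k+1}=x_k+\alpha_kd_k.\tag{2}$$

Fletcher and Reeves [1] take $d_k=-g_k+\beta_k^{FR}d_{k-1}$ with $\beta_k^{FR}=\|g_k\|^2/\|g_{k-1}\|^2$. Al-Baali [2] established the global convergence of their method under a strong Wolfe line search. Zhang, Zhou and Li [3] introduced the spectral modification

$$d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_k^{FR}d_{k-1},\qquad \theta_k=\frac{d_{k-1}^Ty_{k-1}}{\|g_{k-1}\|^2},\tag{3}$$

which gives descent directions for all step lengths.

Sun and Zhang [4] replaced the line search by the formula

$$\alpha_k=-\frac{\delta\, g_k^Td_k}{d_k^TQ_kd_k},\qquad \nu_{\min}I\preceq Q_k\preceq\nu_{\max}I,\tag{4}$$

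where $\delta,\nu_{\min},\nu_{\max}>0$. Labat and Idier [5] studied such formulas further. With $\mu$ a Lipschitz constant of $g$, put

$$\rho=\delta\mu/\nu_{\min},\qquad \underline\rho=\delta\mu/\nu_{\max}.\tag{5}$$

Du and Chen [6] combined (3) with (4) and proved $\liminf\|g_k\|=0$ for $\rho<1$. (The denominator in [6] is printed as $\|d_k\|_{Q_k}$; we use its square, as in [4].) Their proof rests on the divergence of the harmonic series. Made quantitative, it yields only $\min_{i\le k}\|g_i\|^2=O(1/\log k)$.

The later rate results that we know concern other algorithms or need strong convexity. Das Gupta, Freund, Sun and Taylor [7] gave a non-asymptotic bound for FR with exact line search on strongly convex functions. Karimi and Vavasis [8] obtained the accelerated rate on convex functions by switching between conjugate gradient and accelerated gradient steps. Neumaier, Kimiaei and Azmi [9] proved complexity bounds for a new conjugate gradient method with a line search. We know of no polynomial rate for (2)–(4) on general smooth convex functions.

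We prove such a rate for every $\rho<2$ and every admissible sequence $\{Q_k\}$, assuming convexity in addition to the conditions of [6]. For $\rho<1/2$ it is the rate $O(1/k)$ of the gradient method. We also show that this rate fails, as a dimension-free bound, for every $\rho>1/2$. This happens inside the range allowed in [6], although the gradient method keeps the rate $O(1/k)$ for all $\rho<2$.

Section 2 contains the algorithm and four lemmas. The upper and lower bounds are proved in Section 3, and Section 4 discusses their scope.

## 2 Algorithm and lemmas

The following conditions are those of [6]. Convexity will be stated wherever it is used.

**Assumption**

(i) The set $L=\{x: f(x)\le f(x_0)\}$ is bounded.

(ii) There are an open set $U\supset L$ and $\mu>0$ such that $\|g(x)-g(x')\|\le\mu\|x-x'\|$ for all $x,x'\in U$.

**Algorithm**

**Step 0.** Choose $x_0$ and set $k=0$.

**Step 1.** If $g_k=0$, stop. Otherwise compute $d_k$ from (3).

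**Step 2.** Compute $\alpha_k$ from (4) and $x_{k+1}$ from (2).

**Step 3.** Increase $k$ by one and return to Step 1.

All statements below concern indices at which the gradient is nonzero. Put

$$u_k=\frac{d_k}{\|g_k\|^2},\quad \lambda_k=\frac{\theta_k}{\|g_k\|^2},\quad t_k=\alpha_k\|g_k\|^2,\quad \rho_k=\mu t_k\|u_k\|^2,\quad D_k=f(x_k)-f(x_{k+1}).$$

We use the usual quadratic upper bound in the following form. Let $x\in L$, and suppose that

$$f(x)+t\,g(x)^Tp+\tfrac{\mu}{2}t^2\|p\|^2\le f(x_0)\qquad(0\le t\le1).$$

Then $[x,x+p]\subset L$, and $f(x+tp)$ is at most the left side. Indeed, the bound holds as long as the segment stays in $U$, and it keeps the segment in the closed subset $L$ of $U$.

**Lemma 1** *The Algorithm satisfies $g_k^Tu_k=-1$, $\underline\rho\le\rho_k\le\rho$, and*

$$x_{k+1}=x_k+t_ku_k,\quad t_k=\frac{\delta}{u_k^TQ_ku_k},\quad u_{k+1}=u_k-\lambda_{k+1}g_{k+1},\quad \theta_{k+1}=u_k^Ty_k.\tag{6}$$

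*If the Assumption holds and $\rho<2$, then $[x_k,x_{k+1}]\subset L$ and*

$$D_k\ge(1-\rho/2)\,t_k\ge\frac{(1-\rho/2)\,\underline\rho}{\mu\|u_k\|^2}.\tag{7}$$

**Proof.** The last two identities in (6) restate (3). They give

$$g_{k+1}^Tu_{k+1}=g_{k+1}^Tu_k-\theta_{k+1}=g_k^Tu_k,$$

and $g_0^Tu_0=-1$. The formula for $t_k$ and the bounds on $\rho_k$ now follow from (4). The rest follows by induction from the quadratic upper bound with $p=t_ku_k$. ∎

For convex $f$, fix a minimizer $x^*$ and put

$$F_k=f(x_k)-f(x^*),\qquad R=\max_{x\in L}\|x-x^*\|,\qquad b_k=t_k-D_k.$$

Note that $F_0\le\mu R^2/2$.

**Lemma 2** *Let the Assumption hold, let $f$ be convex and let $\rho<2$. Then $\theta_{k+1}\ge0$ and*

$$\|g_k\|^2\le2\mu F_k,\qquad g_k^T(x_k-x^*)\ge F_k+\frac{\|g_k\|^2}{2\mu},\tag{8}$$

$$0\le\mu b_k\|u_k\|^2\le\rho_k\theta_{k+1}-\tfrac12\theta_{k+1}^2.\tag{9}$$

**Proof.** The quadratic upper bound at $x_k$ with $p=-g_k/\mu$ gives the first part of (8). That inequality allows us to apply the bound at $x^*$ with $p=g_k/\mu$. Together with convexity, this gives

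$$f(x_k)+g_k^T(x^*+g_k/\mu-x_k)\le f(x^*+g_k/\mu)\le f(x^*)+\frac{\|g_k\|^2}{2\mu},$$

which is the second part.

Next, $b_k$ is the integral over $[0,t_k]$ of $u_k^T(g(x_k+tu_k)-g_k)$. This function is nondecreasing, starts at $0$, ends at $\theta_{k+1}$, and is at most $\mu\|u_k\|^2t$. Integrating $\min\{\mu\|u_k\|^2t,\theta_{k+1}\}$ gives (9). ∎

The analysis needs no lower bound on the cosine of the angle between $d_k$ and $-g_k$. It uses instead the vector

$$z_k=x_k+F_ku_k-x^*.$$

The point $x_k+F_ku_k$ is a step of Polyak's type [10] along $d_k$, and it is never computed. A similar point appears for quadratics in the work of Hestenes and Stiefel [11].

**Lemma 3** *Under the hypotheses of Lemma 2, $\|z_0\|\le R$ and*

$$\|z_{k+1}\|\le R+F_{k+1}\|u_k\|,\tag{10}$$

$$\|z_{k+1}\|^2-\|z_k\|^2\le2Rb_k\|u_k\|+\frac{F_{k+1}}{\mu}\Big[(2\rho_k-1)\theta_{k+1}-\tfrac32\theta_{k+1}^2\Big].\tag{11}$$

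**Proof.** Since $u_0=-g_0/\|g_0\|^2$, (8) gives $\|z_0\|^2\le\|x_0-x^*\|^2-F_0^2/\|g_0\|^2$.

Let $\hat z=x_{k+1}+F_{k+1}u_k-x^*$, and write $\theta,\lambda,F$ for $\theta_{k+1},\lambda_{k+1},F_{k+1}$. By (6),

$$\hat z=z_k+b_ku_k=z_{k+1}+\lambda Fg_{k+1}.$$

From (8) and $g_{k+1}^Tu_{k+1}=-1$ we have $g_{k+1}^Tz_{k+1}\ge\|g_{k+1}\|^2/(2\mu)$. Also $\lambda\ge0$ and $\|g_{k+1}\|^2\le2\mu F$. Hence

$$\|\hat z\|^2=\|z_{k+1}\|^2+2\lambda Fg_{k+1}^Tz_{k+1}+\frac{\theta^2F^2}{\|g_{k+1}\|^2}\ge\|z_{k+1}\|^2+\frac F\mu\Big(\theta+\frac{\theta^2}2\Big).$$

In particular $\|z_{k+1}\|\le\|\hat z\|$, which gives (10). On the other hand, $z_k=\hat z-b_ku_k$ and $b_k\ge0$, so

$$\|\hat z\|^2\le\|z_k\|^2+2b_ku_k^T\hat z\le\|z_k\|^2+2Rb_k\|u_k\|+2Fb_k\|u_k\|^2.$$

Bound the last term by (9) and combine the two estimates to get (11). ∎

The last lemma supplies the curve used for the lower bound. A bar denotes the mean of an eventually periodic function over a period.

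**Lemma 4** *For every $K>0$ there is a smooth curve $\gamma$ on $[0,\infty)$, with values in a real Hilbert space and $\|\gamma'\|=1$, which has the following properties. Here $\Lambda=-\langle\gamma,\gamma''\rangle$ and $\kappa=\|\gamma''\|^2$.*

*(C1) The curve and each of its derivatives are bounded. For some $S$, $\gamma(s)\perp\gamma(s')$ whenever $|s-s'|\ge S$.*

*(C2) We have $\inf\Lambda>0$. For every $r>0$, the function $\Gamma(s,s')=\langle\gamma''(s),\gamma(s')-\gamma(s)\rangle$ has a positive infimum over $|s-s'|\ge r$.*

*(C3) The functions $\Lambda$ and $\kappa$ are $2\pi$-periodic for $s\ge1$, with $\bar\Lambda=1$ and $\overline{\kappa/\Lambda}>K\bar\kappa$.*

*(C4) We have $\gamma''(0)\in\operatorname{span}\{\gamma(0),\gamma'(0)\}$ and $\langle\gamma(0),\gamma'(0)\rangle>0$.*

**Proof.** Take a nonnegative $e_0\in C_c^\infty(\mathbb R)$, scaled and dilated so that $\|e_0\|=\|e_0'\|=1$ in $L^2(\mathbb R)$. Let $e(s)=e_0(\cdot-s)$, and define

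$$\Phi_0(s-s')=\langle e(s),e(s')\rangle,\qquad \Phi_1(s-s')=\langle e'(s),e'(s')\rangle=-\langle e''(s),e(s')\rangle.$$

Both functions vanish outside some interval $(-S_0,S_0)$. Both equal 1 at 0 and are less than 1 elsewhere, by the Cauchy–Schwarz inequality. Moreover $\Phi_0\ge0$.

Fix $A\in(0,1)$ with $(1-A^2)^{-1/2}>K$. For large $M$ and $s\in\mathbb R$, define in $L^2\times L^2$

$$\gamma(s)=\big(e(\chi(s)),\,v(s)e(s/M^2)\big),\qquad v=M+\frac AM\cos s,\qquad \chi(s)=\int_0^s\Big(1-v'^2-\frac{v^2}{M^4}\Big)^{1/2}.$$

Then $\|\gamma'\|=1$ and (C1) holds. Uniformly in $s$,

$$\gamma''(s)=\Big(e''(\chi(s))+O(M^{-2}),\ -\frac AM\cos s\;e(s/M^2)+O(M^{-3})\Big).$$

It follows that

$$\Lambda=1+A\cos s+O(M^{-2}),\qquad \kappa=\|e_0''\|^2+O(M^{-2}),$$

$$\Gamma(s,s')=1-\Phi_1(\chi(s)-\chi(s'))+A\cos s\,\Big[1-\Phi_0\Big(\frac{s-s'}{M^2}\Big)\Big]+O(M^{-2}).$$

Inner products of derivatives of $e$ at a common argument are constant, so $\Lambda$ and $\kappa$ are periodic. The bounded function $\langle\gamma,\gamma'\rangle$ has derivative $1-\Lambda$, so $\bar\Lambda=1$. The mean of $(1+A\cos s)^{-1}$ is $(1-A^2)^{-1/2}$. Thus (C3) holds for large $M$.

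For (C2), use also Taylor's formula

$$\Gamma(s,s')=\int_s^{s'}(s'-t)\langle\gamma''(s),\gamma''(t)\rangle\,dt.\tag{12}$$

For some $r_1>0$ independent of large $M$, it gives $\Gamma\ge\|e_0''\|^2(s-s')^2/4$ when $|s-s'|\le r_1$. When $r_1\le|s-s'|\le2S_0$, we have $\Gamma=1-\Phi_1(\chi(s)-\chi(s'))+O(M^{-2})$. When $|s-s'|\ge2S_0$, we have $\Gamma\ge1-A-O(M^{-2})$. So (C2) holds for large $M$, which we now fix.

To obtain (C4), we keep $\gamma$ on $[0,\infty)$ and attach a short initial arc. Let $J$ be the segment joining $\gamma''(0)$ to $-\gamma(0)$. Since $\|\gamma\|$ is largest at $0$, we have $J\perp\gamma'(0)$ and

$$\langle-\gamma(0),\gamma(s')-\gamma(0)\rangle\ge\tfrac12\|\gamma(s')-\gamma(0)\|^2\ge1-\Phi_0(\chi(s')).$$

Checking the two endpoints of $J$ gives, for every $r>0$,

$$\min_{\omega\in J}\langle-\omega,\gamma(0)\rangle>1,\qquad \inf_{\omega\in J,\ s'\ge r}\langle\omega,\gamma(s')-\gamma(0)\rangle>0.\tag{13}$$

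Any two vectors of $J$ have positive inner product. Fix $r_2>0$ such that the same is true of $J\cup\gamma''([0,r_2])$.

For small $\sigma\in(0,1)$, take a smooth $\psi:[-\sigma,0]\to[0,1]$ that vanishes near $0$ and has $\psi(-\sigma)=1$. Solve backwards

$$\tilde\gamma''=\omega-\langle\omega,\tilde\gamma'\rangle\tilde\gamma',\qquad \omega=(1-\psi)\gamma''-\psi\tilde\gamma,\qquad \tilde\gamma(0)=\gamma(0),\quad\tilde\gamma'(0)=\gamma'(0).$$

The solution has unit speed, agrees with $\gamma$ near $0$, and lies in the closed span of $\gamma([-\sigma,0])$. As $\sigma\to0$, uniformly on the arc, $\tilde\gamma\to\gamma(0)$, $\tilde\gamma'\to\gamma'(0)$ and $\operatorname{dist}(\tilde\gamma'',J)\to0$.

For small $\sigma$ the joined curve therefore satisfies (C1), and $\Lambda>1$ on the new arc by (13). The condition on $\Gamma$ persists:

- For $s,s'\in[-\sigma,r_2]$ it follows from (12).
- For $s\le0$ and $s'\ge r_2$ it follows from (13).
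- For $s'\le0$ and $s\ge r_2$ it follows by comparison with $\Gamma(s,0)$.

Finally, $\langle\tilde\gamma,\tilde\gamma'\rangle$ has derivative $1-\Lambda<0$ and vanishes at $0$, so it is positive at $-\sigma$. At that point $\omega=-\tilde\gamma$. Shifting the parameter by $\sigma$ gives (C1)–(C4). ∎

## 3 Convergence analysis for the algorithm

Part (i) of the next theorem is the theorem of [6] on a larger range of $\rho$, and its proof is theirs. The new upper bounds are in part (ii).

**Theorem 5** *Let the Assumption hold, let $0<\rho<2$, and let $\{Q_k\}$ be any sequence allowed in (4).*

*(i) The Algorithm stops at a stationary point, or $\liminf\|g_k\|=0$.*

*(ii) If $f$ is convex, then for every $k\ge1$,*

$$\frac{\|g_k\|^2}{2\mu}\le f(x_k)-f(x^*)\le\mu R^2\cdot\begin{cases}\dfrac{4}{(1-2\rho)^2\,\underline\rho\,k},&\rho<\frac12,\\[3mm] \dfrac{C\log(2+\underline\rho k)}{\underline\rho\,k},&\rho=\frac12,\\[3mm] C\,(\underline\rho\,k)^{-1/(m-1)},&\frac12<\rho<2,\end{cases}$$

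*where $m=\sqrt{\dfrac{1+4\rho}{\rho(2-\rho)}}$ and $C$ depends only on $\rho$. In particular, $\lim\|g_k\|=0$ if the Algorithm does not stop.*

**Proof.** (i) By (7), $\sum\|u_k\|^{-2}<\infty$. By (6),

$$\|u_{k+1}\|^2=\|u_k\|^2+\frac{\theta_{k+1}(2-\theta_{k+1})}{\|g_{k+1}\|^2}\le\|u_k\|^2+\frac1{\|g_{k+1}\|^2}.$$

If $\inf\|g_k\|>0$, then $\|u_k\|^2=O(k)$, a contradiction.

(ii) The left inequality is (8). Put $Y_k=F_k\|u_k\|$, so that $Y_k\le\|z_k\|+R$. By (7),

$$\frac1{F_{i+1}}-\frac1{F_i}\ge\frac{D_i}{F_i^2}\ge\frac{(1-\rho/2)\underline\rho}{\mu Y_i^2}.$$

Summation gives

$$F_k\le\frac{\mu\max_{i<k}Y_i^2}{(1-\rho/2)\,\underline\rho\,k}.\tag{14}$$

It remains to bound $\|z_k\|$. Write $\theta=\theta_{k+1}$.

*Case $\rho<1/2$.* From (9) and (11),

$$\|z_{k+1}\|^2-\|z_k\|^2\le\frac{\theta}{\mu\|u_k\|}\Big[2\rho R-(1-2\rho)F_{k+1}\|u_k\|\Big].$$

If the bracket is nonpositive, then $\|z_{k+1}\|\le\|z_k\|$. If it is positive, then (10) gives $\|z_{k+1}\|\le R/(1-2\rho)$. By induction $\|z_k\|\le R/(1-2\rho)$ for all $k$, so

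$$Y_k\le\frac{2(1-\rho)R}{1-2\rho}.$$

Insert this in (14) and use $(1-\rho)^2\le1-\rho/2$.

*Case $\rho=1/2$.* If $F_{k+1}<F_k/2$, then $F_{k+1}<D_k\le t_k$. Hence $F_{k+1}\|u_k\|\le\|x_{k+1}-x_k\|\le2R$, and (10) gives $\|z_{k+1}\|\le3R$.

If $F_{k+1}\ge F_k/2$, use (9) and (11), maximize over $\theta$, and apply (7):

$$\|z_{k+1}\|^2-\|z_k\|^2\le\frac{2\rho_kR\theta}{\mu\|u_k\|}-\frac{3F_{k+1}\theta^2}{2\mu}\le\frac{2\rho_kt_kR^2}{3F_{k+1}}\le R^2\frac{D_k}{F_k}\le R^2\log\frac{F_k}{F_{k+1}}.$$

By induction, $\|z_k\|^2\le R^2(9+\log(F_0/F_k))$. With $\Omega=\mu R^2/F_k\ge2$, (14) now gives $\underline\rho k\le C\Omega\log\Omega$. This proves the claim if $\Omega\le2+\underline\rho k$. If $\Omega>2+\underline\rho k$, the claim is immediate.

*Case $1/2<\rho<2$.* Here $m>2$, because $m^2-4=(2\rho-1)^2/(\rho(2-\rho))$. Consider

$$\tfrac12(m+1)\theta^2-(mr-1)\theta+(m-2)r.$$

At $r=0$ this is nonnegative for $\theta\ge0$. At $r=\rho$ its discriminant in $\theta$ is $1+4\rho-m^2\rho(2-\rho)=0$, so it is again nonnegative. It is affine in $r$, hence nonnegative at $r=\rho_k$. Rearranging and using (9), we get

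$$(2\rho_k-1)\theta-\tfrac32\theta^2\le(m-2)\big[\rho_k(1-\theta)+\tfrac12\theta^2\big]\le(m-2)\mu\|u_k\|^2D_k.$$

Also $b_k\le\rho D_k/(2-\rho)$ by (7). Put $W_k=(\|z_k\|^2+R^2)^{1/2}$, so that $Y_k\le2W_k$ and $Y_k^2\le W_k^2+2RW_k$. For some $C_1$ depending only on $\rho$, (11) yields

$$W_{k+1}^2-W_k^2\le\frac{D_k}{F_k}\Big[\frac{2\rho}{2-\rho}RY_k+(m-2)Y_k^2\Big]\le(m-2)\frac{D_k}{F_k}W_k(W_k+C_1R).$$

Since $W_{k+1}-W_k\le(W_{k+1}^2-W_k^2)/(2W_k)$, it follows that

$$\frac{W_{k+1}+C_1R}{W_k+C_1R}\le1+\frac{m-2}{2}\,\frac{D_k}{F_k}\le\Big(\frac{F_k}{F_{k+1}}\Big)^{(m-2)/2}.$$

Thus $Y_i^2\le CR^2(F_0/F_k)^{m-2}$ for $i\le k$. By (14) and $F_0\le\mu R^2/2$, we obtain $F_k^{m-1}\le C(\mu R^2)^{m-1}/(\underline\rho k)$. ∎

The change of behavior at $\rho=1/2$ is a property of the method, as the next theorem shows.

**Theorem 6** *Let $0<\rho<2$ and $q_0>1$. There are positive constants $q,\mu,R_1,c$, with*

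$$q<q_0,\qquad\text{and}\qquad q<1\ \text{ if }\ \rho>\tfrac12,$$

*for which the following holds. For every $N$ there are a convex $f$ on $\mathbb R^n$, $n\le N+2$, with $\mu$-Lipschitz gradient, and a point $x_0$ with $R\le R_1$, such that the Algorithm with $Q_k=I$ and $\delta=\rho/\mu$ satisfies*

$$f(x_k)-f(x^*)\ge ck^{-q},\qquad\|g_k\|^2\ge ck^{-q}\qquad(1\le k\le N).$$

**Proof.** We construct an infinite sequence $(x_k,g_k,F_k)$ that obeys (6). We then verify the interpolation inequalities of Taylor, Hendrickx and Glineur [12] and build $f$ from them.

*Step 1: a continuous trajectory.* Take $\gamma$ from Lemma 4, with $K=(2-1/\rho)^{-1}$ if $\rho>1/2$ and $K=1$ otherwise. By (C1) and (C2), $\Lambda$ and $\kappa$ lie between positive constants. For $\eta\in(0,1/2)$ put

$$a=\kappa/\Lambda,\qquad B=2(1-2\eta)\bar a\Lambda-\kappa-a/\rho.$$

Then $\bar B=(2-4\eta-1/\rho)\bar a-\bar\kappa$. Fix $\eta$, choosing it by (C3) so that $\bar B>0$ when $\rho>1/2$.

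For small $\varepsilon,\tau>0$ set

$$q=1-\tau\bar B,\qquad\delta=2\varepsilon\tau,\qquad\mu=\rho/\delta.$$

For small $\tau$, the number $q$ lies in $[3/4,5/4]$ and satisfies the stated inequalities. Define

$$\ell=1+\varepsilon s,\quad \xi=\ell^q\gamma,\quad T=\frac{\xi'}{\|\xi'\|},\quad Z=\exp\Big(\frac\varepsilon\ell+\tau\varepsilon\int_0^s\frac B\ell\Big),\quad P=T'+\frac{Z'}ZT.$$

In this step the constants in $O(\cdot)$ are independent of $s,\varepsilon,\tau$. The function $B-\bar B$ has a bounded primitive. Integration by parts and direct differentiation give

$$Z=\ell^{1-q}(1+O(\tau+\varepsilon/\ell)),\qquad\|\xi'\|=\ell^q(1+O(\varepsilon/\ell)),\qquad P=\gamma''+O(\varepsilon/\ell).$$

Let $w'=\|\xi'\|/Z$, and put

$$X=\xi/w,\qquad V=wZT-\xi.$$

By (C4), $\xi(0)$ lies in the plane with basis $T(0),P(0)$. We can therefore choose $w(0)$ so that $V(0)$ is a multiple of $P(0)$. Then $w(0)=\langle\gamma(0),\gamma'(0)\rangle+O(\varepsilon)>0$, and

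$$w=\frac{\ell^{2q}}{2\varepsilon}(1+O(\tau+1/\ell)),\qquad X'=\frac{w'}{w^2}V,\qquad V'=wZP.\tag{15}$$

Since $Z'/Z=-\varepsilon^2/\ell^2+\tau\varepsilon B/\ell$, we have

$$\langle V,P\rangle=wZ'-\langle\xi,P\rangle=\ell^q(\Lambda+O(\tau+\varepsilon/\ell))>0.\tag{16}$$

Define $G=-P/\langle V,P\rangle=-V'/\langle V,V'\rangle$. Then $G(0)=-V(0)/\|V(0)\|^2$ and

$$G=\ell^{-q}\Big(-\frac{\gamma''}\Lambda+O(\tau+\varepsilon/\ell)\Big),\qquad \langle G,\xi\rangle=1+\frac{wZ}{\langle V,P\rangle}\Big(\frac{\varepsilon^2}{\ell^2}-\frac{\tau\varepsilon B}{\ell}\Big).\tag{17}$$

By (17), the uniform continuity of $\gamma''/\Lambda$, and (C2), there are $r_0,c_0>0$ such that, for all small $\varepsilon$ and $\tau$,

$$\langle G(s),G(s')\rangle\ge(1-\eta/4)\|G(s')\|^2\qquad(|s-s'|\le r_0),\tag{18}$$

$$1-\langle G(s),\xi(s')\rangle=\frac{\Gamma(s,s')}{\Lambda(s)}+O(\varepsilon+\tau)\ge c_0\qquad(r_0\le|s-s'|\le S+2).\tag{19}$$

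Now fix $\varepsilon$. From here on, constants in $O(\cdot)$ and in the two-sided bound $\asymp$ may depend on $\varepsilon$, but not on $\tau$, $s$ or the indices. From (15)–(17),

$$w\asymp\ell^{2q},\qquad\|V\|\asymp\|V'\|\asymp\ell^{1+q},\qquad\langle V,V'\rangle\asymp\ell^{1+2q},\qquad\|X'\|\asymp\|G\|\asymp\ell^{-q}.$$

For bounded $s$, the lower bound on $\|V\|$ comes from (16). The first two derivatives of each of $w,w',V,\langle V,V'\rangle,X',G$ are bounded by a constant times the size of that function. This follows from (C1), the first equality in (16), and the fact that $Z'/Z$ and its derivatives are $O(1/\ell)$.

*Step 2: an exact run of the recursion.* Put

$$h=\frac{\delta}{\|V\|\|X'\|}\asymp\frac\tau\ell,\qquad\Theta=\frac{h\|V'\|^2}{\langle V,V'\rangle}\asymp\tau.$$

Then $h'=O(h)$ and $\Theta'=O(\tau)$. Using $\|V\|=wZ(1+O(1/\ell))$, we find

$$\Theta=\frac{\delta w\|P\|^2}{\|\xi'\|\langle V,P\rangle}(1+O(1/\ell))=\tau a+O(\tau^2+\tau/\ell).\tag{20}$$

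Let $s_0=0$, and let $s_{k+1}$ be the first $s>s_k$ with $\|X(s)-X(s_k)\|=\delta/\|V(s_k)\|$. Functions without an argument are now evaluated at $s_k$. For small $\tau$, Taylor's formula shows that $s_{k+1}$ exists and that the gaps on both sides of $s_k$ equal $h(1+O(h))$. In particular the gaps are less than 1, and

$$\ell(s_k)^2\asymp1+\tau k.\tag{21}$$

Define

$$x_k=X(s_k),\qquad t_k=\delta/\|V\|^2,\qquad u_k=(x_{k+1}-x_k)/t_k.$$

Then $\|u_k\|=\|V\|$. With $E=V/\|V\|$ the unit tangent of $X$, the unit vectors along $u_k$ and $u_{k-1}$ are $E+\frac h2E'+O(h^2)$ and $E-\frac h2E'+O(h^2)$. Hence, for $k\ge1$,

$$u_k-u_{k-1}=hV'+O(h^2\|V\|),\qquad\|u_k\|^2-\|u_{k-1}\|^2=2h\langle V,V'\rangle(1+O(h)).$$

Set $\lambda_k=\langle u_k,u_k-u_{k-1}\rangle$. Then

$$\lambda_k=\tfrac12\big(\|u_k\|^2-\|u_{k-1}\|^2+\|u_k-u_{k-1}\|^2\big)=h\langle V,V'\rangle(1+\Theta/2)(1+O(h))>0.$$

Define

$$g_0=-\frac{u_0}{\|u_0\|^2},\qquad g_k=\frac{u_{k-1}-u_k}{\lambda_k},\qquad\theta_k=\lambda_k\|g_k\|^2\qquad(k\ge1).$$

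These definitions give $\langle g_k,u_k\rangle=-1$ and $\langle u_{k-1},g_k-g_{k-1}\rangle=\theta_k$. So (6) holds exactly with $Q_k=I$, and $u_0=-g_0/\|g_0\|^2$ is the prescribed start. Moreover,

$$g_k=\frac{G}{1+\Theta/2}+O(h\ell^{-q}),\qquad\theta_k=\Theta(1+O(\tau))\asymp\tau.\tag{22}$$

The estimate for $g_k$ also holds at $k=0$, where $h\asymp\tau$. Consequently $\|g_{k+1}-g_k\|=O(h\ell^{-q})=O(\|x_{k+1}-x_k\|)$, that is,

$$\|g_{k+1}-g_k\|^2=O(\delta t_k).\tag{23}$$

*Step 3: function values.* Define

$$F_k=\sum_{i\ge k}t_i\big(1-(1-\eta)\theta_{i+1}\big).$$

Since $t_k=hw'/w^2$, (20) and (22) give

$$F_k=\int_{s_k}^\infty\frac{w'}{w^2}\Big(1-(1-\eta)\tau a+O(\tau^2+\tau/\ell)\Big)ds.$$

Here $w'/w^2=4\varepsilon^2\ell^{-2q-1}(1+O(\tau+1/\ell))$, and $a-\bar a$ has a bounded primitive. Integration by parts yields

$$wF_k=1-(1-\eta)\tau\bar a+O(\tau^2+\tau/\ell).\tag{24}$$

The ratio $wZ/\langle V,P\rangle$ is $\asymp\ell$, and it equals $\frac{\ell}{2\varepsilon\Lambda}(1+O(\tau+1/\ell))$. So (17), (20) and (22) give, for some $c_1>0$ independent of $\tau$,

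$$w\langle g_k,x_k\rangle\ge1+\frac{c_1}\ell-\frac{\tau B}{2\Lambda}-\frac{\tau a}2-O(\tau^2+\tau/\ell),$$

$$\frac{w\|g_k\|^2}{2\mu}=\frac{\tau a}{2\rho\Lambda}+O(\tau^2+\tau/\ell).$$

By the definition of $B$,

$$w\Big(\langle g_k,x_k\rangle-F_k-\frac{\|g_k\|^2}{2\mu}\Big)\ge\frac{c_1}\ell+\eta\tau\bar a-O(\tau^2+\tau/\ell).$$

Thus, for small $\tau$ and all $k$,

$$F_k\ge\frac{\|g_k\|^2}{2\mu},\qquad\langle g_k,x_k\rangle\ge F_k+\frac{\|g_k\|^2}{2\mu}.\tag{25}$$

*Step 4: the interpolation inequalities.* We claim that, for small $\tau$ and all $i,j$,

$$\Delta_{ij}:=F_i-F_j-\langle g_j,x_i-x_j\rangle\ge\frac{\|g_i-g_j\|^2}{2\mu}.\tag{26}$$

First let $|s_i-s_j|\le r_0$. From (6) and $\langle g_j,u_j\rangle=-1$,

$$\Delta_{ij}=\sum_{k=j}^{i-1}t_k\Big[(1-\eta)\theta_{k+1}+\sum_{l=j+1}^k\lambda_l\langle g_j,g_l\rangle\Big]\qquad(i>j),$$

$$\Delta_{ij}=\sum_{k=i}^{j-1}t_k\Big[\sum_{l=k+1}^j\lambda_l\langle g_j,g_l\rangle-(1-\eta)\theta_{k+1}\Big]\qquad(i<j).$$

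By (18) and (22), $\lambda_l\langle g_j,g_l\rangle\ge(1-\eta/2)\theta_l$ in these sums. Also $t_k\asymp t_j$ and $\theta_l\asymp\tau$. Hence $\Delta_{ij}\ge c_2(i-j)^2\tau t_j$, with $c_2>0$ independent of $\tau$. By (23), the right side of (26) is $O((i-j)^2\tau^2t_j)$. So (26) holds.

Next let $r_0\le|s_i-s_j|\le S+2$. By (25), (24), (22) and (19),

$$w(s_i)\Delta_{ij}\ge w(s_i)\big(F_i-\langle g_j,x_i\rangle\big)\ge c_0-O(\tau).$$

The right side of (26), multiplied by $w(s_i)$, is $O(\tau)$. So (26) holds again.

Finally let $|s_i-s_j|>S+2$. Each $g_k$ is a linear combination of $x_k$ and its neighbors. By (C1), $g_j$ is therefore orthogonal to $x_i$ and $g_i$. Then (26) is the sum of the first inequality of (25) at $i$ and the second at $j$.

*Step 5: the objective function.* Fix $\tau$ so small that all the above holds. Put

$$p_j=x_j-g_j/\mu,\qquad\varphi_j=F_j-\frac{\|g_j\|^2}{2\mu},\qquad R_0=\sup_j\|p_j\|<\infty.$$

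On the span of $x_0,\dots,x_{N+1}$, identified with $\mathbb R^n$, define

$$\varphi(p)=\max\Big\{0,\ \|p\|-R_0,\ \max_{j\le N}\big[\varphi_j+\langle g_j,p-p_j\rangle\big]\Big\},\qquad f(x)=\min_p\Big\{\varphi(p)+\frac\mu2\|x-p\|^2\Big\}.$$

Inequality (26) is equivalent to $\varphi_i\ge\varphi_j+\langle g_j,p_i-p_j\rangle$. Together with (25), it gives $\varphi(0)=0$, $\varphi(p_i)=\varphi_i$ and $g_i\in\partial\varphi(p_i)$ for $i\le N$.

The Moreau envelope $f$ is convex and has the $\mu$-Lipschitz gradient $\mu(x-p)$, where $p$ is the minimizing point [13]. At $x=x_i$ that point is $p_i$. Hence $f(x_i)=F_i$ and $\nabla f(x_i)=g_i$ for $i\le N$, and $\min f=f(0)=0$.

If $f(x)\le F_0$, then $\|x\|\le R_1:=R_0+F_0+\sqrt{2F_0/\mu}$, and $R_1$ does not depend on $N$. By Step 2, the Algorithm started at $x_0$ generates $x_1,\dots,x_N$. By (21), (22) and (24),

$$F_k\asymp\|g_k\|^2\asymp(1+\tau k)^{-q}.$$

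This completes the proof. ∎

## 4 Discussion

(1) For $\rho<1/2$, the order $1/k$ of the function values is exact. When $n=1$ and $Q_k=1$, the Algorithm is the gradient method with step $\rho/\mu$. For each $k$, the Huber function of Drori and Teboulle [14] then gives $F_k=\mu R^2/(4\rho k+2)$. The range $\rho<2$ cannot be enlarged either, since $f=\mu x^2/2$ gives $x_{k+1}=(1-\rho)x_k$.

(2) For convex $f$ and $\rho<1/2$, Theorem 5 gives $\|g_k\|\le\epsilon$ after $O(\epsilon^{-2})$ iterations. The argument of [6] gives only $\exp(O(\epsilon^{-2}))$. By Theorem 6, the exponent 2 cannot be lowered in a dimension-free bound, even for the best iterate.

(3) For $1/2<\rho\le1$ we have $m\le\sqrt5$. Hence $F_k=O(k^{-0.809})$ for convex $f$ throughout the range of $\rho$ used in [6].

(4) As long as $\theta_k\ne0$, direction (3) is a nonzero multiple of the Dai–Yuan direction [15]. The step $\alpha_kd_k$ in (4) does not change when $d_k$ is rescaled. Both theorems therefore apply to the Dai–Yuan method with step (4), whenever that method is defined.

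(5) We have not determined whether the logarithm at $\rho=1/2$ is necessary, nor the exact exponent for $1/2<\rho<2$. The dimension in Theorem 6 grows with $N$, so better rates in a fixed dimension are not excluded. For nonconvex $f$ we claim only Theorem 5(i).
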